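\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hspace*{\fill}$\dashv$\par\medskip}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\cc}{c^{\circ}}
\title{Non-axiomatizability theorems for extended contact algebras representable by equivalence relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how hard it is to describe the extended contact algebras that embed, with internal connectedness preserved, in the algebra of a frame with two equivalence relations.
The countable ones form a complete analytic set.
For every uncountable cardinal $\kappa$, the whole class is axiomatizable in $L_{\infty\kappa}$ if and only if $\kappa$ is $\omega_{1}$-strongly compact.
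\end{abstract}

\section{Introduction}

In the theories of space that descend from de Laguna~\cite{deLaguna} and Whitehead~\cite{Whitehead}, regions come first and points have to be constructed.
The algebraic form of these theories is the contact algebra, and the construction of points takes the form of a representation theorem.
Contact algebras have been represented in topological spaces~\cite{DimovVakarelov,DuentschWinter} and in discrete relational structures~\cite{DuentschVakarelov}.

One basic property of a region, the connectedness of its interior, escapes the language of contact~\cite{Ivanova,GruszczynskiMenchon}.
Ivanova~\cite{Ivanova} captured it by means of a ternary relation of covering, axiomatized the resulting extended contact algebras and represented them in topological spaces.
An algebraic analysis and a duality theory were given by Gruszczy\'nski, Mench\'on and Zuluaga~\cite{GMZ}.
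Quantifier-free logics with connectedness predicates are studied in~\cite{KPWZ,TinchevVakarelov}.

On the relational side, Balbiani and Ivanova~\cite[Proposition~8]{BI} proved that every \emph{finite} extended contact algebra embeds, with internal connectedness preserved, in the algebra of an equivalence frame of type~2, that is, of a set with two equivalence relations.
They asked for necessary and sufficient conditions under which their theorem extends to infinite algebras, and whether such conditions can be first-order or must be second-order~\cite[Section~6]{BI}.
We take this question with the full conclusion of their theorem, and we write $\C$ for the class of all algebras that have such an embedding.
Our results do not concern frames of type~1, nor embeddings that are allowed to destroy internal connectedness.

We show that first-order logic is very far from sufficient, and we measure how far.
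The countable members of $\C$ form a complete analytic set (Proposition~\ref{prop:countable}).
The class $\C$ is definable with one alternation of second-order quantifiers, but not without alternation (Proposition~\ref{prop:second}).
Our main result (Proposition~\ref{prop:main}) is that, for an uncountable cardinal $\kappa$, the class $\C$ is axiomatizable in the infinitary language $L_{\infty\kappa}$ exactly when $\kappa$ is $\omega_{1}$-strongly compact.
For every other $\kappa$, we construct two algebras that satisfy the same sentences of $L_{\infty\kappa}$, only one of which belongs to $\C$.
Thus, the existence of an $L_{\infty\infty}$-sentence characterizing the scope of the theorem of Balbiani and Ivanova is equivalent to a large cardinal axiom.

The $\omega_{1}$-strongly compact cardinals were introduced by Bagaria and Magidor~\cite{BM1,BM2}, who characterized them by properties of abelian groups and of products of Lindel\"of spaces.
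The upper bound in our main result is an ultraproduct argument of a familiar kind.
The lower bound starts from a known failure of compactness for powers of $\omega$~\cite{BM2,Usuba}, and one of its steps follows the idea behind the equivalent co-retracts of Rossman~\cite{Rossman}.
To our knowledge, the encoding of constraints by regions and the resulting theorems on $\C$ are new.

Section~\ref{sec:prelim} fixes the definitions.
In Section~\ref{sec:systems}, we attach to each infinite system of constraints an algebra that belongs to $\C$ iff the system has a solution.
Section~\ref{sec:countable} applies this construction to countable algebras, and Section~\ref{sec:arbitrary} to algebras of arbitrary cardinality.
The claims are proved in the Annex.
We work in ZFC.

\section{Extended contact algebras and their representations}\label{sec:prelim}

In this section, we define the class $\C$ and we describe it in terms of hypergraphs.

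\subsection{Extended contact algebras}

An {\it extended contact algebra}~\cite{Ivanova,BI}, or simply an {\it algebra}, is a non-degenerate Boolean algebra $(\R,0,\star,\cup)$, whose elements are called {\it regions}, with a ternary relation $\vdash$ such that
\begin{description}
\item[$(ECA_{1})$] $(a,b)\vdash f$ implies $(a\cup d,b\cup e)\vdash d\cup e\cup f$,
\item[$(ECA_{2})$] $(a,b)\vdash d$, $(a,b)\vdash e$ and $(d,e)\vdash f$ imply $(a,b)\vdash f$,
\item[$(ECA_{3})$] each of $a\leq f$ and $b\leq f$ implies $(a,b)\vdash f$,
\item[$(ECA_{4})$] $(a,b)\vdash f$ implies $a\cap b\leq f$,
\item[$(ECA_{5})$] $(a,b)\vdash f$ implies $(b,a)\vdash f$.
\end{description}
A region $a$ is {\it internally connected}, in symbols $\cc(a)$, if there are no nonzero $b,d$ with $a=b\cup d$ and $(b,d)\vdash a^{\star}$.
An {\it embedding} is an injective Boolean homomorphism $h$ that preserves and reflects $\vdash$.
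For every embedding, $\cc(h(a))$ implies $\cc(a)$.
We call $h$ a {\it $\cc$-embedding} if the converse also holds for all $a$.
Since $\cc$ is first-order definable, elementary embeddings are $\cc$-embeddings.

\subsection{Equivalence frames and hypergraphs}

A {\it hypergraph} $(V,\Hy)$ consists of a nonempty set $V$ of points and a family $\Hy$ of nonempty subsets of $V$, called {\it edges}.
Its {\it algebra} is the powerset of $V$, where
\begin{itemize}
\item $(A,B)\vdash D$ iff $A\cap B\subseteq D$ and every edge that meets both $A$ and $B$ meets $D$.
\end{itemize}
The five axioms are immediate.
Adding singletons to $\Hy$ does not change the algebra.

An {\it equivalence frame of type $2$} is a triple $(W,R_{1},R_{2})$, where $R_{1}$ and $R_{2}$ are equivalence relations on a nonempty set $W$.
Let $R_{1}(R_{2}(s))$ be the union of the $R_{1}$-classes that meet the $R_{2}$-class of $s$.
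The algebra of the frame, as defined in~\cite{BI}, is the algebra of the hypergraph on $W$ whose edges are the sets $R_{1}(R_{2}(s))$.
We denote by $\C$ the class of all algebras that have a $\cc$-embedding in the algebra of such a frame.
By~\cite[Proposition~8]{BI}, $\C$ contains all finite algebras.

In a hypergraph, a {\it chain inside $A$} is a finite sequence of points of $A$ in which any two consecutive points lie in an edge contained in $A$.
The set $A$ is {\it chain-connected} if any two of its points are joined by a chain inside $A$.

\begin{lemma}\label{lem:hyper}
\begin{enumerate}
\item In the algebra of a hypergraph, $\cc(A)$ iff $A$ is chain-connected.
\item An algebra belongs to $\C$ iff it has a $\cc$-embedding in the algebra of a hypergraph.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1)$ When $A=B\cup D$, the condition $(B,D)\vdash A^{\star}$ says that $B$ and $D$ are disjoint and that no edge contained in $A$ meets both.

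$(2)$ One direction holds by definition.
For the other, we use the incidence construction of~\cite{BI}.
Let $(V,\Hy)$ be a hypergraph in which all singletons are edges.
Let $W=\{(s,H):s\in H\in\Hy\}$, and let $R_{1}$ and $R_{2}$ be equality of the first and of the second coordinates.
The projection $\pi:W\to V$ is onto and $R_{1}(R_{2}((s,H)))=\pi^{-1}(H)$.
Hence, $A\mapsto\pi^{-1}(A)$ is an embedding.
It preserves chain-connectedness, because chains lift and each fibre of $\pi$ is an edge.
\end{proof}

A hypergraph with an embedding $h$ of $\R$ in its algebra can be viewed as a two-sorted structure, with points, edges, incidence and one predicate $h(a)$ for each $a\in\R$.
We call this structure a {\it presentation}, and we assume there that all singletons are edges.
Each instance of the conditions that make $h$ an embedding is a first-order sentence about the presentation.
The statement ``$s$ and $t$ are joined by a chain of length $n$ inside $h(a)$'' is also first-order, for fixed $n$ and $a$.
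Passing to an elementary substructure therefore gives the following.

\begin{lemma}\label{lem:LS}
Every infinite $\R\in\C$ has a $\cc$-embedding in the algebra of a hypergraph with at most $|\R|$ points and at most $|\R|$ edges.
\end{lemma}

The finiteness of chains has the following consequence.

\begin{lemma}\label{lem:exhaust}
Let $h$ be a $\cc$-embedding of $\R$ in the algebra of a hypergraph.
Suppose $\cc(a)$, $0\neq b_{0}\leq b_{1}\leq\cdots\leq a$ and $(b_{n},a\setminus b_{n+1})\vdash a^{\star}$ for all $n$.
Then $h(a)=\bigcup_{n}h(b_{n})$.
\end{lemma}
\begin{proof}
An edge that is contained in $h(a)$ and meets $h(b_{n})$ is contained in $h(b_{n+1})$.
So a chain inside $h(a)$ that starts in the nonempty set $h(b_{0})$ never leaves $\bigcup_{n}h(b_{n})$.
\end{proof}

\begin{example}\label{ex:ultrapower}
The algebra of the hypergraph on $\omega$ with edges $\{n,n+1\}$ belongs to $\C$.
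Consider its ultrapower by a nonprincipal ultrafilter on $\omega$.
There, $a=1$ and the images $b_{n}$ of the sets $\{0,\ldots,n\}$ satisfy the hypotheses of Lemma~\ref{lem:exhaust}, while the class of $(\{k\})_{k\in\omega}$ is a nonzero region disjoint from all $b_{n}$.
Hence, the ultrapower does not belong to $\C$.
\end{example}

\subsection{Infinitary languages}

Let $\kappa$ be an uncountable cardinal.
We call a set {\it small} if its cardinality is less than $\kappa$.
The language $L_{\infty\kappa}$ allows conjunctions and disjunctions of arbitrary sets of formulas, and quantification over small sets of variables.
The union of these languages is $L_{\infty\infty}$.

A {\it $\kappa$-back-and-forth family} between two structures is a nonempty set of isomorphisms between substructures with the following property: each member can be extended, within the family, so as to include any given small set in its domain, and likewise in its range.
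If there is such a family, the structures are {\it $L_{\infty\kappa}$-equivalent}, that is, they satisfy the same sentences of $L_{\infty\kappa}$~\cite{Dickmann}.

The cardinal $\kappa$ is {\it $\omega_{1}$-strongly compact} if every $\kappa$-complete proper filter on any set extends to a countably complete ultrafilter.
Strongly compact cardinals have this property.
We use the following result of Bagaria and Magidor~\cite{BM1,BM2}; see also~\cite[Theorems~1.7 and~1.8]{Usuba}.

\begin{proposition}\label{prop:BM}
Let $\kappa$ be $\omega_{1}$-strongly compact.
There is a measurable cardinal $\leq\kappa$.
Moreover, if $|A|\geq\kappa$, then the set of small subsets of $A$ carries a countably complete ultrafilter that contains $\{x:a\in x\}$ for every $a\in A$.
\end{proposition}

\section{Algebras based on systems of constraints}\label{sec:systems}

A {\it system} is a structure $\Sigma=(I,(F_{m,n})_{m,n\in\omega})$, where $I$ is a set of {\it variables} and the $F_{m,n}$ are binary relations on $I$.
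A {\it solution} is a function $f:I\to\omega$ such that $(i,j)\notin F_{f(i),f(j)}$ for all $i,j\in I$.
In this section, $I$ is infinite.

\subsection{The algebra of a system}

We introduce the following sets:
\begin{itemize}
\item $Y=\omega^{I}$ and $U_{i,n}=\{f\in Y:f(i)=n\}$,
\item $\mathcal{A}$ is the field of subsets of $Y$ generated by the $U_{i,n}$,
\item $\mathcal{J}$ is the ideal of $\mathcal{A}$ generated by the {\it forbidden cylinders}, which are the sets $U_{i,m}\cap U_{j,n}$ with $(i,j)\in F_{m,n}$.
\end{itemize}
The solutions are the functions that lie in no member of $\mathcal{J}$.
Even when there is no solution, we have $Y\notin\mathcal{J}$, since a constant function with a large value avoids any finitely many forbidden cylinders.

Let $V$ consist of the set $S=Y\times\{0,1\}$ and of new points $p_{0}$, $p_{1}$ and $q_{i,n}$ ($i\in I$, $n\in\omega$), called {\it markers}.
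The set $Q_{i}=\{q_{i,n}:n\in\omega\}$ is the {\it row} of $i$, and $Q$ is the union of the rows.
The edges on $V$ are
\begin{itemize}
\item $H_{\varepsilon}=\{p_{\varepsilon}\}\cup(Y\times\{\varepsilon\})$, for $\varepsilon\in\{0,1\}$,
\item $H_{i,n}=\{q_{i,n}\}\cup((U_{i,n}\cup U_{i,n+1})\times\{0,1\})$, for $i\in I$ and $n\in\omega$.
\end{itemize}
Each marker lies in exactly one edge.
For $a\subseteq V$, put $a_{\varepsilon}=\{f:(f,\varepsilon)\in a\}$.
Let $E(\Sigma)$ be the set of all $a\subseteq V$ such that
\begin{itemize}
\item $a_{0},a_{1}\in\mathcal{A}$ and the symmetric difference $a_{0}\triangle a_{1}$ belongs to $\mathcal{J}$,
\item $a\cap Q$ belongs to the field of subsets of $Q$ generated by the singletons and the rows.
\end{itemize}
This is a subalgebra of the algebra of our hypergraph, so it is an extended contact algebra.
Among its regions are the singletons of markers, the sets $Z\times\{0,1\}$ with $Z\in\mathcal{A}$, the sets $Z\times\{\varepsilon\}$ with $Z\in\mathcal{J}$, the edges $H_{i,n}$ and the sets
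\[
T_{i,k}=\bigcup_{n\geq k}H_{i,n}=\{q_{i,n}:n\geq k\}\cup(\{f:f(i)\geq k\}\times\{0,1\}).
\]
Each $T_{i,k}$ is chain-connected, since $H_{i,n}$ meets $H_{i,n+1}$.
The edges $H_{0}$ and $H_{1}$ are not regions, since $Y\notin\mathcal{J}$.

We say that a region $b$ {\it splits} a region $a$ if $\emptyset\neq b\subsetneq a$ and each of the above edges that is contained in $a$ is either contained in $b$ or disjoint from $b$.
A region is internally connected in $E(\Sigma)$ iff no region splits it.

The idea of the construction is that a $\cc$-embedding must supply a point at which $H_{0}$ and $H_{1}$ communicate.
The row of $i$ forces this point to give a value to $i$, and these values form a solution.

\begin{proposition}\label{prop:encoding}
For every infinite system $\Sigma$, $E(\Sigma)\in\C$ iff $\Sigma$ has a solution.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:hyper}, it suffices to prove the next two lemmas.

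\begin{lemma}
If $E(\Sigma)$ has a $\cc$-embedding $h$ in the algebra of a hypergraph, then $\Sigma$ has a solution.
\end{lemma}
\begin{proof}
Fix $i\in I$ and put $b_{n}=H_{i,0}\cup\cdots\cup H_{i,n}$.
The region $T_{i,0}=S\cup Q_{i}$ is internally connected.
The only edges it contains are the $H_{i,k}$, and if $H_{i,k}$ meets $b_{n}$ then $k\leq n+1$.
Thus, $(b_{n},T_{i,0}\setminus b_{n+1})\vdash T_{i,0}^{\star}$.
By Lemma~\ref{lem:exhaust}, $h(S)\subseteq\bigcup_{n}h(b_{n})$.
Now $b_{n}\cap S$ is the union of the regions $U_{i,k}\times\{0,1\}$ with $k\leq n+1$.
So, for each $s\in h(S)$, there is a unique number $f_{s}(i)$ with $s\in h(U_{i,f_{s}(i)}\times\{0,1\})$.
This defines $f_{s}:I\to\omega$.

Suppose no $f_{s}$ is a solution.
Then each $s\in h(S)$ belongs to
\[
h(Z\times\{0,1\})=h(Z\times\{0\})\cup h(Z\times\{1\})
\]
for some forbidden cylinder $Z$.
Consider the region $a=H_{0}\cup H_{1}$.
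It contains no edges other than $H_{0}$ and $H_{1}$, and these are not regions, so $a$ is internally connected.
Let $L_{\varepsilon}$ be the union of the sets $h(b)$, where $b$ ranges over the regions contained in $H_{\varepsilon}$.
We have $h(a)=L_{0}\cup L_{1}$ by the above, and $L_{\varepsilon}\supseteq h(\{p_{\varepsilon}\})\neq\emptyset$.
For all regions $b\subseteq H_{0}$ and $d\subseteq H_{1}$, we have $(b,d)\vdash a^{\star}$.
Hence, $L_{0}$ and $L_{1}$ are disjoint and no edge contained in $h(a)$ meets both.
So $h(a)$ is not chain-connected, a contradiction.
\end{proof}

\begin{lemma}
If $\Sigma$ has a solution, then $E(\Sigma)$ has a $\cc$-embedding in the algebra of a hypergraph.
\end{lemma}
\begin{proof}
For each solution $f$, add to the hypergraph the {\it bridge} $\{(f,0),(f,1)\}$ as a new edge.
A region contains both points of a bridge or neither, so the relation $\vdash$ between regions is unchanged.
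Inclusion is therefore an embedding of $E(\Sigma)$ in the algebra of the enlarged hypergraph.
Let $a$ be an internally connected region with at least two points.
We show that $a$ is chain-connected once bridges are allowed.

If $a$ contains a marker $z$, then it contains the edge of $z$, for otherwise $\{z\}$ splits $a$.
So the original edges contained in $a$ are exactly the edges of its markers.

If $a$ contains a whole row $Q_{i}$, then it contains the chain-connected set $T_{i,0}=S\cup Q_{i}$.
Every other point of $a$ is a marker whose edge meets $S$, and we are done.

Otherwise, since $I$ is infinite, $a\cap Q$ is a finite union of singletons and of final segments of rows.
Let $b$ be the union of the edges $H_{i,n}$ contained in $a$.
Then $b=b_{1}\cup\cdots\cup b_{r}$, where $r\geq0$, each $b_{l}$ has the form $H_{i,n}$ or $T_{i,k}$, and each $H_{i,n}\subseteq a$ is contained in some $b_{l}$.
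In particular, $b$ is a region.
There are three cases.
\begin{itemize}
\item Suppose $p_{0},p_{1}\in a$.
Then $a=H_{0}\cup H_{1}\cup b$.
Each $H_{i,n}$ meets $H_{0}$, and a bridge joins $H_{0}$ to $H_{1}$.
So $a$ is chain-connected.
\item Suppose exactly one of $p_{0},p_{1}$, say $p_{0}$, is in $a$.
All points of $H_{0}\cup b$ are joined to $p_{0}$ inside $a$, and so are all points $(f,1)\in a$ where $f$ is a solution.
Any remaining point of $a$ would have the form $(f,1)\notin b$, with $f$ in a forbidden cylinder $Z$.
But then the region $(a\setminus b)\cap(Z\times\{1\})$ would split $a$.
So $a$ is chain-connected.
\item Suppose $p_{0},p_{1}\notin a$.
The region $d=a\setminus b$ is contained in $S$ and meets no original edge contained in $a$.
Choose a variable $i$ on which $d_{0}$ and $d_{1}$ do not depend.
If $d$ were nonempty, then $d\cap(U_{i,0}\times\{0,1\})$ would split $a$.
Hence, $a=b_{1}\cup\cdots\cup b_{r}$.
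The intersection graph of $b_{1},\ldots,b_{r}$ is connected, for otherwise the union of one of its components would split $a$.
Since each $b_{l}$ is chain-connected, so is $a$.
\end{itemize}
\end{proof}

Proposition~\ref{prop:encoding} follows.
\end{proof}

\subsection{Equivalent systems have equivalent algebras}

\begin{proposition}\label{prop:transfer}
Let $\kappa$ be uncountable.
If there is a $\kappa$-back-and-forth family between the infinite systems $\Sigma$ and $\Sigma'$, then $E(\Sigma)$ and $E(\Sigma')$ are $L_{\infty\kappa}$-equivalent.
\end{proposition}
\begin{proof}
A finite set $e\subseteq I$ {\it supports} a region $a$ if $a_{0}$ and $a_{1}$ lie in the field generated by the $U_{i,n}$ with $i\in e$, and $a$ contains all or none of the markers $q_{j,n}$ with $j\notin e$.
Every region has a support.
For $X\subseteq I$, the regions that have a support included in $X$ form a subalgebra $E_{X}(\Sigma)$.

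\begin{claim}\label{claim:support}
If $Z\in\mathcal{J}$ depends only on the coordinates in $e$, then $Z$ is covered by finitely many forbidden cylinders whose variables belong to $e$.
\end{claim}

Let $g:X\to X'$ be an isomorphism between substructures of $\Sigma$ and $\Sigma'$, and let $e\subseteq X$ support $a$.
Define $\hat{g}(a)$ by renaming each $i\in e$ as $g(i)$ in $a_{0}$, in $a_{1}$ and in the markers of $a$.
The markers $p_{0},p_{1}$ are treated as in $a$, and the rows outside $g(e)$ are included iff $a$ includes the rows outside $e$.
The result does not depend on $e$, and it is a region by Claim~\ref{claim:support}.
Thus, $\hat{g}$ is a Boolean isomorphism from $E_{X}(\Sigma)$ onto $E_{X'}(\Sigma')$, whose inverse is induced by $g^{-1}$.

For every region $a$ supported by $e$, we have:
\begin{itemize}
\item $H_{\varepsilon}$ meets $a$ iff $H_{\varepsilon}$ meets $\hat{g}(a)$,
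\item for $i\in e$, $H_{i,n}$ meets $a$ iff $H_{g(i),n}$ meets $\hat{g}(a)$,
\item for $j\notin e$ and $j'\notin g(e)$, $H_{j,n}$ meets $a$ iff $H_{j',n}$ meets $\hat{g}(a)$.
Indeed, both hold iff $a$ meets $S$ or includes the rows outside $e$.
\end{itemize}
Any three regions of $E_{X}(\Sigma)$ have a common support $e\subseteq X$, and both systems have variables outside any finite set.
So $\hat{g}$ preserves and reflects $\vdash$.
Finally, $g\subseteq g'$ implies $\hat{g}\subseteq\hat{g}'$, and every small set of regions is included in $E_{X}(\Sigma)$ for some small $X$; the same holds for $\Sigma'$.
Hence, the maps $\hat{g}$, with $g$ in the given family, form a $\kappa$-back-and-forth family.
\end{proof}

\section{Countable algebras}\label{sec:countable}

The structures with universe $\omega$ in the language of extended contact algebras form a Polish space.
A subset of a Polish space is {\it complete analytic} if it is analytic and every analytic set reduces to it by a Borel map.
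Such a set is not coanalytic.
The trees on $\omega$ that have an infinite branch form a complete analytic set~\cite[Section~27]{Kechris}.

\begin{proposition}\label{prop:countable}
The set of members of $\C$ with universe $\omega$ is complete analytic.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:LS}, membership amounts to the existence of a countable hypergraph and of a relation ``$s\in h(a)$'' satisfying an arithmetical condition.
So the set is analytic.

Enumerate the finite sequences of natural numbers as $t_{0},t_{1},\ldots$.
Given a tree $T$ on $\omega$, let $\Sigma_{T}$ be the system on $I=\omega$ in which $(i,j)\in F_{m,n}$ unless $t_{m}$ and $t_{n}$ belong to $T$, have lengths $i$ and $j$ respectively, and are comparable.
The solutions of $\Sigma_{T}$ correspond to the infinite branches of $T$.
By Proposition~\ref{prop:encoding}, $E(\Sigma_{T})\in\C$ iff $T$ has an infinite branch.

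The hypergraph used to define $E(\Sigma_{T})$ does not depend on $T$.
So all $E(\Sigma_{T})$ are infinite subalgebras of one countable algebra $E_{*}$, obtained by dropping the requirement $a_{0}\triangle a_{1}\in\mathcal{J}$.
For $a\in E_{*}$, the condition $a\in E(\Sigma_{T})$ is open in $T$, since it is witnessed by finitely many forbidden cylinders.
Fix an enumeration of $E_{*}$ and list $E(\Sigma_{T})$ in the induced order.
This gives a copy of $E(\Sigma_{T})$ with universe $\omega$ that is a Borel function of $T$.
\end{proof}

In particular, no sentence of $L_{\omega_{1}\omega}$ defines $\C$ even among countable algebras, since the models of such a sentence with universe $\omega$ form a Borel set~\cite[Section~16]{Kechris}.
We can also locate $\C$ in the second-order hierarchy, with the full semantics.

\begin{proposition}\label{prop:second}
The class $\C$ is defined by a second-order sentence with second-order prefix $\exists^{*}\forall^{*}$, and by one with second-order prefix $\forall^{*}\exists^{*}$.
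It is defined by no existential and by no universal second-order sentence.
\end{proposition}
\begin{proof}
Existential second-order sentences are preserved by ultrapowers, so Example~\ref{ex:ultrapower} excludes them.
The models of a universal second-order sentence with universe $\omega$ form a coanalytic set, so Proposition~\ref{prop:countable} excludes these as well.

By Lemma~\ref{lem:LS}, for an infinite algebra we need only consider hypergraphs and embeddings $h$ coded by finitely many relations on the algebra itself.
That $h$ is an embedding is a first-order condition on these relations.
That $\cc(a)$ implies $\cc(h(a))$ for all $a$ is a universal second-order condition.
Finiteness is also universal second-order, and all finite algebras are in $\C$.
This gives the first sentence.

The second sentence consists of the axioms of extended contact algebras and the following statement.
For every linear order without a greatest element on a nonempty set $N$ of regions, there are a coded hypergraph, a coded embedding $h$ and a ternary function $\rho$ with values in $N$ such that, whenever $\cc(a)$ and $s,t$ are distinct points of $h(a)$, some point $t'$ lies with $t$ in an edge contained in $h(a)$ and satisfies $\rho(a,s,t')<\rho(a,s,t)$.
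This is vacuously true of finite algebras.
It holds in an infinite member of $\C$, because $N$ contains a copy of $\omega$ in which $\rho$ can record the length of a shortest chain.
Conversely, taking $N$ of order type $\omega$ shows that $h(a)$ is chain-connected whenever $\cc(a)$.
\end{proof}

\section{Algebras of arbitrary cardinality}\label{sec:arbitrary}

In this section, we determine the cardinals $\kappa$ for which $\C$ can be described in $L_{\infty\kappa}$.

\subsection{Small obstructions}

An {\it obstruction} is a pair $(\Sa,K)$, where $\Sa$ is an algebra, $K\subseteq\Sa$, and no embedding of $\Sa$ in the algebra of a hypergraph sends all members of $K$ to chain-connected sets.
An algebra $\R$ {\it contains} this obstruction if some embedding of $\Sa$ in $\R$ sends all members of $K$ to internally connected regions.
A member of $\C$ contains no obstruction.

\begin{proposition}\label{prop:upper}
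If $\kappa$ is $\omega_{1}$-strongly compact, then every algebra outside $\C$ contains an obstruction $(\Sa,K)$ with $\Sa$ small.
\end{proposition}
\begin{proof}
Suppose $\R$ contains no such obstruction.
If $\R$ is small, then $\R$ with its set of internally connected regions is not an obstruction, so $\R\in\C$.
Otherwise, let $\mathcal{U}$ be an ultrafilter on the small subsets of $\R$, as in Proposition~\ref{prop:BM}.
Each small $x\subseteq\R$ generates a small subalgebra $\Sa_{x}$.
Choose a presentation with an embedding $h_{x}$ of $\Sa_{x}$ such that $h_{x}(a)$ is chain-connected whenever $a\in\Sa_{x}$ is internally connected in $\R$.
Put $h_{x}(a)=\emptyset$ for $a\notin\Sa_{x}$.

Take the ultraproduct of these structures by $\mathcal{U}$, and let $h(a)$ be the interpretation of the predicate associated with $a$.
Any finitely many regions belong to almost all $x$.
By \L o\'s's theorem, $h$ is an embedding of $\R$ in the algebra of the resulting hypergraph.
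Suppose $\cc(a)$, and let $(s_{x})$ and $(t_{x})$ represent points of $h(a)$.
For almost all $x$, the points $s_{x}$ and $t_{x}$ are joined inside $h_{x}(a)$ by a chain of some finite length $n_{x}$.
By countable completeness, $n_{x}$ is constant almost everywhere.
By \L o\'s's theorem again, the two points are joined by a chain inside $h(a)$.
Hence, $\R\in\C$.
\end{proof}

\subsection{Indistinguishable algebras}

An unsolvable system whose small parts are solvable does not by itself give two equivalent structures, because a solution of one small part need not extend to the next.
We remove this difficulty by allowing countably many colours, with no constraints between variables of different colours.
To keep the system unsolvable, we first group its variables into countable packets.

A {\it packet structure} is a set $P$ with binary relations $G^{k,l}_{m,n}$, for $k,l,m,n\in\omega$.
A {\it labelling} of $D\subseteq P$ is a function $v:D\times\omega\to\omega$ such that
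\[
(x,y)\notin G^{k,l}_{v(x,k),v(y,l)}\qquad\text{for all }x,y\in D\text{ and }k,l\in\omega.
\]
A subset of $P$ is {\it decomposable} if it is a countable union of sets that have labellings.
Subsets and countable unions of decomposable sets are decomposable.

\begin{proposition}\label{prop:lower}
If $\kappa$ is uncountable and not $\omega_{1}$-strongly compact, then there are two $L_{\infty\kappa}$-equivalent algebras exactly one of which belongs to $\C$.
\end{proposition}
\begin{proof}
If $\kappa$ is singular, then every $\kappa$-complete filter is $\kappa^{+}$-complete.
So $\kappa^{+}$ is not $\omega_{1}$-strongly compact either, and it suffices to treat $\kappa^{+}$.
We may therefore assume that $\kappa$ is regular.

The first lemma is essentially known; compare~\cite{BM2} and~\cite[Section~3]{Usuba}.

\begin{lemma}\label{lem:incompact}
There is a system without a solution, all of whose small substructures have solutions.
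\end{lemma}
\begin{proof}
Let $\mathcal{F}$ be a $\kappa$-complete proper filter on a set $\Lambda$ that extends to no countably complete ultrafilter.
Call a subset of $\Lambda$ {\it null} if its complement is in $\mathcal{F}$.
Let $I=\omega^{\Lambda}$, and let $(i,j)\in F_{m,n}$ iff $i^{-1}(m)\cap j^{-1}(n)$ is null.
A small set of variables gives rise to fewer than $\kappa$ null sets of this form.
Some $\lambda\in\Lambda$ avoids them all, and $i\mapsto i(\lambda)$ solves that substructure.

\begin{claim}\label{claim:ultrafilter}
If $f$ is a solution of the whole system, then $\{i^{-1}(f(i)):i\in I\}$ is a countably complete ultrafilter extending $\mathcal{F}$.
\end{claim}

Hence, the whole system has no solution.
\end{proof}

\begin{lemma}\label{lem:packets}
There is a packet structure $P$ that is not decomposable, although all its small subsets have labellings.
\end{lemma}
\begin{proof}
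Take the system of Lemma~\ref{lem:incompact}.
Let $P=I^{\omega}$, and let $(x,y)\in G^{k,l}_{m,n}$ iff $(x(k),y(l))\in F_{m,n}$.
If $D\subseteq P$ is small, then the variables that occur in members of $D$ form a small set.
A solution $f$ on that set gives the labelling $v(x,k)=f(x(k))$.

If $D\subseteq P$ has a labelling $v$, then some variable occurs in no member of $D$.
Otherwise, we could choose for each $i\in I$ a pair $(x,k)\in D\times\omega$ with $x(k)=i$, and $i\mapsto v(x,k)$ would be a solution of the whole system.
Now let $D_{0},D_{1},\ldots$ have labellings, and choose for each $r$ a variable $i_{r}$ that occurs in no member of $D_{r}$.
The sequence $(i_{r})_{r\in\omega}$ belongs to none of the $D_{r}$.
So $P$ is not decomposable.
\end{proof}

\begin{lemma}\label{lem:equivalent}
There are infinite packet structures $M$ and $N$, with a $\kappa$-back-and-forth family between them, such that $N$ is decomposable and $M$ is not.
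\end{lemma}
\begin{proof}
Two elements of a packet structure are {\it related} if one of its relations holds between them in some order.
Let $M^{0}$ be the structure $P$ of Lemma~\ref{lem:packets}; its elements have {\it level} $0$.
Given $M^{n}$, consider every small $B\subseteq M^{n}$ and, up to isomorphism over $B$, every extension of the substructure $B$ by a nonempty small decomposable set $D$ of new elements.
For each of these, add $\kappa$ disjoint copies of $D$.
Each copy carries the prescribed relations within itself and with $B$, and is related to no other element present at this stage, old or new.
We call it a {\it block} of {\it level} $n+1$ with {\it base} $B$.
The resulting structure is $M^{n+1}$, and $M=\bigcup_{n}M^{n}$.
Define $N=\bigcup_{n}N^{n}$ in the same way, starting from $N^{0}=\emptyset$.
Both structures are infinite, and both satisfy:
\begin{itemize}
\item[$(*)$] if two elements are related, then both have level $0$, or they lie in the same block, or one lies in the base of the block of the other.
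\end{itemize}

Distinct blocks of the same level are unrelated, so labellings of subsets of them can be combined.
Hence, every positive level is decomposable.
It follows that $N$ is decomposable, and that all small subsets of $M$ and of $N$ are decomposable.
The structure $M$ is not, since it contains $P$.

A subset of $M$ or $N$ is {\it bounded} if the levels of its elements are bounded.
It is {\it closed} if, whenever it meets a block, it contains that block and its base.
Since $\kappa$ is regular and uncountable, every small set is included in a small closed set.
Let $\mathcal{G}$ consist of the isomorphisms $g$ from a small closed subset of $M$ onto a small closed subset of $N$ such that a subset of the domain of $g$ is bounded iff its image is bounded.
The empty map belongs to $\mathcal{G}$.

\begin{claim}\label{claim:forth}
If $g\in\mathcal{G}$ and $X^{+}\subseteq M$ is a small closed set including the domain of $g$, then $g$ has an extension in $\mathcal{G}$ with domain $X^{+}$.
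The same holds for $N$ and the range of $g$.
\end{claim}

Thus, $\mathcal{G}$ is a $\kappa$-back-and-forth family.
\end{proof}

It remains to turn packet structures into systems.
Identify the set $\omega$ of values with $\omega\times\omega$, and call $r$ the {\it colour} of the value $(r,m)$.
For a packet structure $P'$, let $\Sigma(P')$ have the variables $P'\times\omega$, and put $((x,k),(y,l))\in F_{(r,m),(r',n)}$ iff
\begin{itemize}
\item $x=y$ and $r\neq r'$, or
\item $r=r'$ and $(x,y)\in G^{k,l}_{m,n}$.
\end{itemize}
A solution gives a single colour to all variables $(x,k)$ with the same $x$, and it gives a labelling to each colour class.
Conversely, any countable partition of $P'$ into labelled sets yields a solution.
So $\Sigma(P')$ has a solution iff $P'$ is decomposable.

Take $M$, $N$ and $\mathcal{G}$ from Lemma~\ref{lem:equivalent}.
The maps $(x,k)\mapsto(g(x),k)$, for $g\in\mathcal{G}$, form a $\kappa$-back-and-forth family between $\Sigma(M)$ and $\Sigma(N)$.
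By Proposition~\ref{prop:transfer}, $E(\Sigma(M))$ and $E(\Sigma(N))$ are $L_{\infty\kappa}$-equivalent.
By Proposition~\ref{prop:encoding}, the second belongs to $\C$ and the first does not.
\end{proof}

\subsection{The exact threshold}

\begin{proposition}\label{prop:main}
For every uncountable cardinal $\kappa$, the following conditions are equivalent:
\begin{enumerate}
\item $\kappa$ is $\omega_{1}$-strongly compact.
\item $\C$ is the class of models of a sentence of $L_{\infty\kappa}$.
\item Every algebra outside $\C$ has an elementary subalgebra of cardinality less than $\kappa$ that is outside $\C$.
\item $\C$ is closed under $L_{\infty\kappa}$-equivalence.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1\Rightarrow2)$:
Up to isomorphism, the obstructions $(\Sa,K)$ with $\Sa$ small form a set.
Containing a given one is expressed in $L_{\infty\kappa}$: there are elements $(x_{a})_{a\in\Sa}$ that satisfy the atomic and negated atomic diagram of $\Sa$, together with $\cc(x_{a})$ for all $a\in K$.
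By Proposition~\ref{prop:upper}, the negations of these sentences and the axioms of extended contact algebras have a conjunction that defines $\C$.

$(1\Rightarrow3)$:
By Proposition~\ref{prop:upper}, an algebra outside $\C$ contains a small obstruction.
A small elementary subalgebra that includes its image contains the same obstruction.

$(2\Rightarrow4)$ is immediate.

$(3\Rightarrow4)$:
Let $\R'$ be $L_{\infty\kappa}$-equivalent to $\R\in\C$, and let $\Sa$ be a small elementary subalgebra of $\R'$.
The existence of elements satisfying the elementary diagram of $\Sa$ is a sentence of $L_{\infty\kappa}$.
So $\Sa$ embeds elementarily in $\R$, and therefore $\Sa\in\C$.
By $(3)$, $\R'\in\C$.

$(4\Rightarrow1)$ is Proposition~\ref{prop:lower}.
\end{proof}

Consequently, a sentence of $L_{\infty\infty}$ defines $\C$ iff there is an $\omega_{1}$-strongly compact cardinal.
Such a sentence exists if there is a strongly compact cardinal, and by Proposition~\ref{prop:BM} none exists if there is no measurable cardinal.
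Moreover, without any hypothesis beyond ZFC, not even a proper class of sentences of $L_{\infty\omega}$ or $L_{\infty\omega_{1}}$ axiomatizes $\C$.

\section{Conclusion}

The theorem of Balbiani and Ivanova on frames of type~2 holds for all finite algebras, but its exact scope is as hard to recognize as the solvability of arbitrary systems of binary constraints over $\omega$.
Three questions are left open here.

Firstly, the algebras $E(\Sigma)$ rely on large edges.
Does Proposition~\ref{prop:countable} hold for ordinary contact algebras and their connectedness-preserving embeddings in the algebras of graphs?

Secondly, the algebras $E(\Sigma)$ are not complete as Boolean algebras.
Does Proposition~\ref{prop:lower} have witnesses that are full algebras of regular closed sets?

Thirdly, our examples are not geometric.
How complex is membership in $\C$ for the countable algebras that have a $\cc$-embedding in the algebra of regular closed subsets of the plane?

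\section*{Annex}

\noindent{\bf Proof of Claim~\ref{claim:support}.}
Cover $Z$ by finitely many forbidden cylinders, and choose a number $k$ that is not used as a value in any of them.
Given $f\in Z$, change all its values outside $e$ to $k$.
The resulting function is still in $Z$, so it lies in one of the cylinders.
By the choice of $k$, the variables of that cylinder belong to $e$.
Hence, the cylinder contains $f$ as well.

\medskip
\noindent{\bf Proof of Claim~\ref{claim:ultrafilter}.}
Let $\mathcal{U}$ be the family in question.
As $f$ is a solution, the intersection of two members of $\mathcal{U}$ is never null, and in particular never empty.
By the definition of $I$, every countable partition of $\Lambda$, with empty pieces allowed, has a piece in $\mathcal{U}$.
It follows that $\mathcal{U}$ contains exactly one of any two complementary sets, that it is closed under supersets, and that it includes $\mathcal{F}$.
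Let $A_{0},A_{1},\ldots\in\mathcal{U}$.
The set $\bigcap_{n}A_{n}$ and the sets $\left(\bigcap_{k<n}A_{k}\right)\setminus A_{n}$ partition $\Lambda$.
Each of the latter is disjoint from a member of $\mathcal{U}$, so $\bigcap_{n}A_{n}\in\mathcal{U}$.

\medskip
\noindent{\bf Proof of Claim~\ref{claim:forth}.}
Let $X$ be the domain of $g$, and let $D_{n}$ be the set of elements of $X^{+}\setminus X$ of level $n$.
Put
\[
X_{n}=X\cup D_{0}\cup\cdots\cup D_{n-1}\qquad\text{and}\qquad B_{n}=X_{n}\cap M^{n}.
\]
We construct embeddings $g=g_{0}\subseteq g_{1}\subseteq\cdots$ of the substructures $X_{n}$ in $N$, with closed ranges, such that $g_{n+1}(D_{n})$ lies in a single level greater than $n$.

Suppose $g_{n}$ is given.
If $D_{n}$ is empty, let $g_{n+1}=g_{n}$.
Otherwise, note that $g_{n}(B_{n})$ is small and bounded, being the union of $g(X\cap M^{n})$ and of the sets $g_{n}(D_{k})$ with $k<n$.
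Choose $l\geq n$ with $g_{n}(B_{n})\subseteq N^{l}$.
The set $D_{n}$ is small and decomposable.
So there are $\kappa$ blocks of level $l+1$ with base $g_{n}(B_{n})$ that copy, along $g_{n}$, the extension of $B_{n}$ by $D_{n}$.
One of them is disjoint from the range of $g_{n}$, which is small.
Extend $g_{n}$ to $g_{n+1}$ by sending $D_{n}$ onto this block in the prescribed way.
The range of $g_{n+1}$ is closed.

To see that $g_{n+1}$ is an embedding, it remains to check that there are no relations between $D_{n}$ and $X_{n}\setminus B_{n}$, and none between their images.
Let $x\in X_{n}\setminus B_{n}$ and $y\in D_{n}$.
Then $x$ belongs to $X$ and has level greater than $n$.
If $x$ and $y$ were related, then by $(*)$ the element $y$ would lie in the base of the block of $x$, hence in the closed set $X$, which is false.
On the other side, $g_{n}(x)$ lies neither in the new block nor in its base.
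If it were related to $g_{n+1}(y)$, then by $(*)$ the latter would lie in the base of the block of $g_{n}(x)$, hence in the closed range of $g_{n}$, which is also false.

The union $g^{+}$ of the $g_{n}$ is an isomorphism from $X^{+}$ onto a small closed subset of $N$.
The image of $X^{+}\cap M^{n}=B_{n}\cup D_{n}$ is bounded.
The preimage of $N^{n}$ is included in $g^{-1}(N^{n})\cup D_{0}\cup\cdots\cup D_{n-1}$, so it is bounded too.
Hence, $g^{+}\in\mathcal{G}$.
The argument uses only properties common to $M$ and $N$, so it also applies with their roles exchanged.

\end{document}
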